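# From Expected Dynamics to Optimal Transport: A Critical Dimension for Heavy-Tailed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed models of Stochastic Gradient Descent (SGD) can be analyzed by comparison with an expected dynamics, which follows the population risk and is driven by the same $\alpha$-stable noise. The resulting PAC-Bayesian bounds estimate the Wasserstein distance between the two occupation measures by pairing the points visited at equal times. We ask whether this pairing is an optimal transport. For isotropic noise, we find a sharp threshold in the number of parameters. The critical dimension is $2\alpha+\alpha/(\alpha-1)$ for $1<\alpha<2$, and is infinite for $\alpha\le1$. It tends to $6$ as $\alpha\to2$, yet it equals $8$ for Brownian noise. Above it, the pairing is the unique optimal coupling with probability tending to one as the sample grows, and we identify the worst-case exponent of this convergence. At or below it, the pairing is almost surely suboptimal for every dataset, unless the two dynamics coincide. We also show that the possible gain is of lower order from dimension $5$ on. For $\alpha>1$ and high dimension, optimality holds for all datasets at once, up to a time horizon of sharp order.

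## 1 Introduction

Consider a loss $\ell(w,z)$, where $w\in\mathbb R^d$ is a weight vector and $z$ is an example with unknown law $\mu$. A learner wants to make the population risk $\mathcal R$ small, but only sees the empirical risk $\widehat{\mathcal R}_S$ of a sample $S=(z_1,\dots,z_n)\sim\mu^{\otimes n}$:
$$\mathcal R(w):=\mathbb E_{z\sim\mu}\,\ell(w,z),\qquad \widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$
When the gradient noise is heavy-tailed, SGD is often modeled by the gradient flow of $\widehat{\mathcal R}_S$ perturbed by an $\alpha$-stable Lévy process [12, 13]. We call this process $W$. The first generalization bounds over its trajectory contained mutual information terms [13]. Later works used Fokker–Planck equations [3], PAC-Bayesian theory on random sets [5] and stability [14].

Dupuis and Viallard [4] compare $W$ with the expected dynamics $Y$, which has the same noise and initialization but follows $\mathcal R$. Let $\tilde\rho$ and $\tilde\pi$ be the normalized occupation measures of $W$ and $Y$ on $[0,T]$. The posterior $\rho$ and prior $\pi$ of [4] are the convolutions of these measures with $\mathcal N(0,\varsigma^2I_d)$. The PAC-Bayesian bound [4, Th. 5] rests on the chain [4, Lem. 6]
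$$2\varsigma^2\,\mathrm{KL}(\rho\,\|\,\pi)\ \le\ \mathsf W_2(\tilde\pi,\tilde\rho)^2\ \le\ D^2:=\frac1T\int_0^T|W_t-Y_t|^2\,dt. \tag{1}$$
Here $\mathsf W_2$ is the quadratic Wasserstein distance. The first inequality was also used in [9]. The second comes from sending $Y_t$ to $W_t$.

Occupation measures carry no time labels, so a transport may use any other pairing. Since the trajectories come close to themselves at every scale, there are many candidates. This leads to our question:

> *Is pairing equal times the optimal transport from the expected trajectory to the empirical one?*

To our knowledge, this question has not been studied. Work on optimal couplings of stochastic equations, such as [1], transports the *laws* of the paths. Here we transport one realized path onto another.

The closest results concern finite point clouds. Kunisky and Niles-Weed [8] perturb $N$ independent Gaussian points by independent noise and ask whether the planted matching stays optimal. In fixed dimension, the threshold for the noise variance is of order $N^{-4/d}$. Ding and Niles-Weed [2] prove that a unique optimal matching between finite sets survives small perturbations, with a margin that depends on the sets. These margins vanish as points accumulate. A trajectory is an uncountable cloud, and its perturbation is generated by the dynamics itself.

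Sec. 3 answers the question for every $\alpha\in(0,2]$ and every $d$, including the critical cases. Sec. 4 draws the consequences for (1). The proofs are in the appendix.

## 2 Setting and Notations

### 2.1 Learning Dynamics

Write $b:=-\nabla\mathcal R$ and $b_S:=-\nabla\widehat{\mathcal R}_S$. The empirical and expected dynamics are
$$dW_t=b_S(W_t)\,dt+dX_t,\qquad dY_t=b(Y_t)\,dt+dX_t,\qquad W_0=Y_0=y_0 .$$
No constant below depends on $y_0$, so an independent random initialization is covered by conditioning.

**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ is $L$-Lipschitz and has an $M$-Lipschitz gradient, with $L,M>0$. Moreover, $\ell(0,\cdot)$ is $\mu$-integrable.

**Assumption 2.** The noise $X$ is independent of $S$ and is isotropic $\alpha$-stable, with $\alpha\in(0,2]$. That is, $X_t=B_{A_t}$, where $B$ is a standard Brownian motion in $\mathbb R^d$ and $A$ is an independent subordinator with $\mathbb Ee^{-\lambda A_t}=e^{-t\lambda^{\alpha/2}}$. For $\alpha=2$, this means $A_t=t$.

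Both assumptions hold throughout. The second is narrower than in [4], which allows any strictly stable noise. We do not need the sub-Gaussian or fractal assumptions made there.

We fix $T>0$ and set $\mathcal Y:=\{Y_t:0\le t\le T\}$. The difference $V:=W-Y$ is Lipschitz in time, with
$$\dot V_t=b_S(W_t)-b(Y_t),\qquad \varepsilon:=\sup_{t\le T}|\dot V_t| .$$

### 2.2 Occupation Measures and Improving Cycles

The *synchronous coupling* $\Gamma$ is the law of $(Y_t,W_t)$ when the paths are fixed and $t$ is uniform on $[0,T]$. Its marginals are $\tilde\pi$ and $\tilde\rho$, and its quadratic cost is $D^2$. Writing $\mathsf W_2:=\mathsf W_2(\tilde\pi,\tilde\rho)$, we see that $\Gamma$ is optimal exactly when $\mathsf W_2=D$.

**Definition 1.** Let $t_1,\dots,t_k\in[0,T]$, $t_{k+1}:=t_1$ and $\Delta_i:=Y_{t_{i+1}}-Y_{t_i}$. These times form an *improving cycle of length $k$* if $\sum_i|W_{t_i}-Y_{t_{i+1}}|^2<\sum_i|W_{t_i}-Y_{t_i}|^2$. Equivalently,
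$$\sum_{i=1}^k\langle V_{t_i},\Delta_i\rangle>\frac12\sum_{i=1}^k|\Delta_i|^2. \tag{2}$$

For two times $s$ and $t$, condition (2) reads $\langle W_t-W_s,Y_t-Y_s\rangle<0$. Almost surely, the existence of an improving cycle implies $\mathsf W_2<D$ (see App. A.2).

## 3 The Critical Dimension

We define
$$d_c(\alpha):=\begin{cases}\infty&\text{if }0<\alpha\le1,\\[2pt] 2\alpha+\dfrac{\alpha}{\alpha-1}&\text{if }1<\alpha<2,\\[6pt] 8&\text{if }\alpha=2.\end{cases}$$
Up to this dimension, no amount of data makes the synchronous coupling optimal.

**Theorem 1.** *Let $d\le d_c(\alpha)$. For every $n$ and every dataset $S$, almost surely, either $W=Y$ on $[0,T]$ or there is an improving cycle. In the second case, $\mathsf W_2<D$.*

The first alternative is impossible as soon as $\nabla\widehat{\mathcal R}_S(y_0)\ne\nabla\mathcal R(y_0)$. Above the critical dimension, the conclusion is reversed.

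**Theorem 2.** *Let $d>d_c(\alpha)$. Put $\kappa:=(d-2\alpha)/2$ if $\alpha<2$, and $\kappa:=(d-4)/4$ if $\alpha=2$.*

*(i) For every $\delta>0$, there is $C=C(\alpha,d,L,M,T,\delta)$ such that, with probability at least $1-Cn^{-\kappa+\delta}$ over $(S,X)$, the coupling $\Gamma$ is the unique optimal coupling. In particular,*
$$\mathsf W_2(\tilde\pi,\tilde\rho)^2=\frac1T\int_0^T|W_t-Y_t|^2dt .$$

*(ii) The exponent $\kappa$ cannot be increased. For $\ell(w,z)=zw_1$, with $z$ uniform on $\{-1,1\}$, there is $c>0$ such that $\mathbb P(\mathsf W_2<D)\ge c\,n^{-\kappa}$ for all $n$.*

Thus the regime of Th. 2 is empty for $d\le5$. For $d=6$, it is exactly $3/2<\alpha<2$. For $d\in\{6,7,8\}$, it contains all $\alpha$ slightly below $2$, but not $\alpha=2$.

**Remark 1.** On the event of Th. 2(i), Rockafellar's theorem [11] gives a single convex function $\Phi$ with $W_t\in\partial\Phi(Y_t)$ for all $t\le T$. Moreover, for every finite set of times, however large, the identity is an optimal assignment between the points $Y_{t_i}$ and $W_{t_i}$.

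The jump of $d_c$ at $\alpha=2$ comes from a change in the length of the improving cycles.

**Theorem 3.** *(i) If $\alpha<2$ and $d\le d_c(\alpha)$, or if $\alpha=2$ and $d\le6$, the cycle in Th. 1 can be taken of length $2$.*

*(ii) Let $\alpha=2$, $d\in\{7,8\}$ and $\delta>0$. With probability tending to one as $n\to\infty$, every improving cycle has length at least $n^{1/2-\delta}$.*

Here is the intuition behind the thresholds. During a time $h$, the path makes a loop that closes up to distance $r$ with probability about $(r/h^{1/\alpha})^{d-2\alpha}$. There are about $1/h$ such time intervals. Swapping the two ends of the loop pays when $r\lesssim\varepsilon h$, which gives the threshold $2\alpha+\alpha/(\alpha-1)$.

A Brownian path offers a second move, which is to push mass all the way around the loop. With well-chosen steps, only the closing step has a cost, of order $r^2$. The gain is of order $\varepsilon h^{3/2}$, which gives the threshold $8$. For $\alpha<2$, the jumps make this move too expensive. Proving this for all cycles at once is the main step of Th. 2.

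## 4 Can Optimal Transport Tighten the PAC-Bayesian Bound?

One could try to improve [4, Th. 5] by stopping at the middle term of (1). By Th. 2, this gains nothing, with high probability, when $d>d_c(\alpha)$ and $n$ is large. Below the threshold there is a gain. The next theorem shows that it is negligible at the natural scale $n^{-1/2}$ of $D$.

**Theorem 4.** *If $d>2\max(\alpha,1)$, and in particular if $d\ge5$, then $\sqrt n\,(D-\mathsf W_2)\to0$ in probability as $n\to\infty$.*

Ths. 2 and 4 use that $W$ and $Y$ are close, which our estimates guarantee only when $\sqrt n$ is large compared with $e^{MT}$. In high dimension, this requirement disappears.

**Theorem 5.** *Let $\alpha\in(1,2]$ and $\zeta\in(0,1)$. There are positive constants $d_0,c,C$, depending only on $(\alpha,\zeta)$, with the following properties.*

*(i) Suppose that $d\ge d_0$ and $LT^{1-1/\alpha}\le c\sqrt d$. With probability at least $1-\zeta$ over $X$, the coupling $\Gamma$ is the unique optimal coupling. This holds simultaneously for all $n$, all datasets and all $L$-Lipschitz losses satisfying Asm. 1, whatever the value of $M$.*

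*(ii) If $LT^{1-1/\alpha}\ge C\sqrt d$, there are an $L$-Lipschitz linear loss, a law $\mu$ and a dataset for which $\mathsf W_2<D$ with probability at least $1-\zeta$.*

So, up to a time of order $(\sqrt d/L)^{\alpha/(\alpha-1)}$, no relabeling of time reduces the geometric term $D$, even after the two dynamics have separated.

## 5 Conclusion

We determined when the geometric term $D$ of [4] is exactly a Wasserstein distance. The answer has a critical dimension that is discontinuous at $\alpha=2$, because mass can circulate cheaply along a Brownian path but not across jumps. Three questions remain open here: anisotropic stable noise, the analogue of Th. 4 for $d\le2\max(\alpha,1)$, and the slack in the first inequality of (1).

---

The appendix has two parts.

- App. A collects standard facts on stable processes and optimal transport.
- App. B proves the technical lemmas and then the theorems.

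Except in App. B.5, the constants $c,C$ may depend on $\alpha,d,L,M,T$ and on fixed auxiliary parameters. They never depend on $n$, on $S$, or on the scales $r$ and $h$.

## A Technical Background

### A.1 Stable Processes

The process $X$ is symmetric, and $(X_{ht})_t$ has the law of $(h^{1/\alpha}X_t)_t$. For $\alpha<2$, its Lévy measure is $c|x|^{-d-\alpha}dx$. For $\alpha<1$, it is the sum of its jumps. We write $(\mathcal F_t)$ for its augmented filtration.

The subordinator $A$ is strictly increasing, $A_t$ has the law of $t^{2/\alpha}A_1$, and $A_1$ has all negative moments. For $\alpha<2$, its jumps larger than $x$ arrive at rate $cx^{-\alpha/2}$.

We also use the Brownian bridge decomposition. Let $a$ be deterministic and nondecreasing, with $a_s<a_t$, and let $G:=B_{a_t}-B_{a_s}$. Then
$$B_{a_u}=\beta_u+\chi_uG,\qquad\text{with $\beta$ independent of $G$.} \tag{3}$$
Here $\chi_u$ equals $0$ before $s$, equals $(a_u-a_s)/(a_t-a_s)$ on $[s,t]$, and equals $1$ after $t$.

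### A.2 Optimal Transport

The support of an optimal quadratic coupling of compactly supported measures is cyclically monotone [7]. This means that no cyclic reassignment of finitely many of its points lowers the cost. Our paths are right-continuous and almost surely continuous at $T$. Hence every $(Y_t,W_t)$ with $t\le T$ lies in the support of $\Gamma$, and an improving cycle implies $\mathsf W_2<D$.

In the other direction, we use a standard duality certificate with a quadratic margin. See [2, Sec. 2] for its finite version.

**Lemma 1.** *Suppose that a bounded measurable $f:[0,T]\to\mathbb R$ satisfies*
$$\big|f(t)-f(s)-\langle V_s,Y_t-Y_s\rangle\big|\le\tfrac14|Y_t-Y_s|^2\qquad\text{for all }s,t. \tag{4}$$
*Then $\Gamma$ is the unique optimal coupling.*

*Proof.* By disintegration, every coupling is the law of $(Y_t,W_s)$ for some pair $(s,t)$ of uniform times. Since $\mathbb Ef(s)=\mathbb Ef(t)$,
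$$\mathbb E|W_s-Y_t|^2-D^2=\mathbb E\big[|Y_t-Y_s|^2-2\langle V_s,Y_t-Y_s\rangle\big]\ge\tfrac12\mathbb E|Y_t-Y_s|^2 .$$
The right side vanishes only if $Y_t=Y_s$ almost surely, and then the coupling is $\Gamma$. ∎

One candidate is $f_0(t):=\langle V_t,Y_t\rangle-\int_0^t\langle Y_u,\dot V_u\rangle du$. Let $\operatorname{osc}_{s,t}Y$ be the diameter of the path between times $s$ and $t$. Then
$$\big|f_0(t)-f_0(s)-\langle V_s,Y_t-Y_s\rangle\big|=\Big|\int_s^t\langle Y_t-Y_u,\dot V_u\rangle\,du\Big|\le\varepsilon\,|t-s|\operatorname{osc}_{s,t}Y. \tag{5}$$

## B Postponed Proofs

### B.1 Technical Lemmas

Put $\bar\alpha:=\max(\alpha,1)$. By scaling and $|b|\le L$, there is $c_0\in(0,1]$ such that, for every $r\le1$ and every finite stopping time $\sigma$,
$$\mathbb P\Big(\sup_{u\le c_0r^{\bar\alpha}}|Y_{\sigma+u}-Y_\sigma|<r\ \Big|\ \mathcal F_\sigma\Big)\ge\frac12. \tag{6}$$
Let $\sigma_0:=0$ and $\sigma_{k+1}:=\inf\{t>\sigma_k:|Y_t-Y_{\sigma_k}|>r\}$. The closed $r$-balls centered at the points $Y_{\sigma_k}$ with $\sigma_k\le T$ cover $\mathcal Y$. The sum of $\min(\sigma_{k+1}-\sigma_k,1)$ over these $k$ is at most $T+1$. Therefore (6) gives
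$$\mathbb E\,\#\{k:\sigma_k\le T\}\le Cr^{-\bar\alpha}. \tag{7}$$

**Lemma 2 (Densities).** *Let $g$ and $a$ be deterministic and càdlàg, with $a$ nondecreasing and $a_0=0$. Let $y_t=y_0+\int_0^tb(y_u)du+g_t+B_{a_t}$. If $t\le T+1$ and $a_t>0$, then $y_t$ has a density bounded by $Ca_t^{-d/2}$, where $C=C(d,M,T)$. In particular, the transition density of $Y$ is at most $Ct^{-d/\alpha}$ for $t\le T+1$.*

*Proof.* Cut $[0,t]$ into $J:=\lceil3M(T+1)\rceil$ equal intervals. On one of them, say $[u_0,u_1]$, the function $a$ increases by at least $a_t/J$. Apply (3) to this interval and condition on $\beta$. Then $y_t=F(G)$ for a deterministic map $F$.

Let $y,y'$ be the solutions associated with two values $G,G'$. On $[u_0,u_1]$, Grönwall's lemma gives $|y_u-y'_u|\le e^{M(u-u_0)}|G-G'|$. Hence
$$|y_{u_1}-y'_{u_1}|\ge(2-e^{1/3})|G-G'|\ge\tfrac12|G-G'|.$$
After $u_1$, the derivative of $y-y'$ has norm at most $M|y-y'|$. Thus $|F(G)-F(G')|\ge\frac12e^{-M(T+1)}|G-G'|$, so taking preimages under $F$ multiplies volumes by at most a constant. Since the density of $G$ is at most $(2\pi a_t/J)^{-d/2}$, the first claim follows.

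For the second claim, condition on $A$ and use $\mathbb EA_t^{-d/2}=Ct^{-d/\alpha}$. ∎

Without drift, results much finer than the next lemma are due to Perkins and Taylor [10].

**Lemma 3 (Close approaches).** *Let $d>2\bar\alpha$, $r\in(0,1]$ and $h\in(0,T]$. Then*
$$\mathbb P\big(\exists\, s,t\in[0,T]:\ t-s\ge h,\ |Y_t-Y_s|\le r\big)\le Cr^{d-2\bar\alpha}h^{1-d/\alpha}. \tag{8}$$
*Suppose moreover that $\alpha>1$ and $\theta>\theta_*:=\frac{d-\alpha}{\alpha(d-2\alpha)}$. Then $\Lambda_\theta:=\inf_{0\le s<t\le T}|Y_t-Y_s|/(t-s)^\theta$ satisfies*
$$\mathbb P(\Lambda_\theta<\lambda)\le C\lambda^{d-2\alpha}\qquad\text{for all }\lambda>0. \tag{9}$$

*Proof.* On the event in (8), there is $k$ with $\sigma_k\le T$ such that $Y$ visits the ball of radius $3r$ around $Y_{\sigma_k}$ during $[\sigma_k+h,\sigma_k+T]$. Let $p_k$ be the probability of such a visit given $\mathcal F_{\sigma_k}$.

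Consider the conditional expectation of the time spent within $4r$ of $Y_{\sigma_k}$ during $[\sigma_k+h,\sigma_k+T+1]$. By (6), applied at the first visit, it is at least $\frac12c_0r^{\bar\alpha}p_k$. By Lem. 2, it is at most $Cr^d\int_h^\infty u^{-d/\alpha}du$. Summing the resulting bound on $p_k$ with (7) proves (8).

For (9), we may assume $\lambda\le T^{-\theta}$. Sum (8) over $h=2^{-j}T$, $j\ge1$, with $r=\lambda(2h)^\theta$. The series converges because $\theta(d-2\alpha)+1-d/\alpha>0$. ∎

The two thresholds enter through the following equivalences, valid for $\alpha>1$ and $d>2\alpha$:
$$\theta_*<1\iff d>2\alpha+\frac{\alpha}{\alpha-1};\qquad\text{for }\alpha=2,\quad\theta_*<\frac34\iff d>8. \tag{10}$$

The next lemma repeats the argument of [4, Th. 3], with (7) in place of the fractal assumption.

**Lemma 4.** *For all $\delta,p>0$, we have $\mathbb P(\varepsilon>n^{-1/2+\delta})\le Cn^{-p}$.*

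*Proof.* Let $E:=\sup_{\mathcal Y}|b_S-b|$. From $|\dot V_t|\le M|V_t|+E$ we get $\varepsilon\le e^{MT}E$. For fixed $y$, McDiarmid's inequality gives
$$\mathbb P\big(|b_S(y)-b(y)|>L/\sqrt n+u\big)\le e^{-nu^2/(2L^2)}.$$
Take a union bound over the centers counted in (7), with $r=n^{-1/2}$. They are independent of $S$, and their expected number is at most $Cn$. The claim follows because $b_S-b$ is $2M$-Lipschitz. ∎

The next two lemmas separate the heavy-tailed case from the Brownian one. An *$r$-component* of $\mathcal Y$ is a class of the equivalence relation on $\mathcal Y$ generated by $|x-y|\le r$.

**Lemma 5 (Small components).** *Let $1<\alpha<2$, $d>2\alpha$, $\delta\in(0,1)$ and $p>0$. With probability at least $1-Cr^p$, every $r$-component of $\mathcal Y$ has diameter at most $r^{1-\delta}$.*

*Proof.* We may assume that $r$ is small. Choose $\eta\in(0,\delta/3]$ with $\alpha(1-\eta)>1$, and put $R:=r^{1-\eta}$.

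*Step 1: blocks.* Write $A=A'+A''$, where $A''$ is the sum of the jumps larger than $R^2$. We may realize $X$ as $X'+B''_{A''}$, where $X'=B'_{A'}$ and $A',A'',B',B''$ are independent.

Let $\tau_1<\tau_2<\cdots$ be the jump times of $A''$, and let $\tau_0:=0$. They arrive at rate $\lambda=cR^{-\alpha}$. The jump sizes are $R^2\xi_k$, where the variables $\xi_k^{-\alpha/2}$ are independent and uniform on $(0,1)$. Define
$$I_k:=[\tau_k,\tau_{k+1}),\qquad\Sigma_k:=\{X'_t-X'_{\tau_k}:t\in I_k\}.$$
The pairs $(|I_k|,\Sigma_k)$ are i.i.d. and independent of the sequence $(\xi_k)$.

By scaling, the laws of $|I_k|/R^\alpha$ and $\operatorname{diam}\Sigma_k/R$ do not depend on $R$. They have all moments, since $|I_k|$ is exponential and $A'$ has bounded jumps. Let $k_*:=\lceil2\lambda T\rceil$. Outside an event of probability $O(r^p)$, we therefore have
$$\tau_{k_*}>T,\qquad\text{and}\qquad L|I_k|\le r,\quad\operatorname{diam}\Sigma_k\le r^{1-2\eta}\quad\text{for all }k\le k_*. \tag{11}$$
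Under (11), the set $Y(I_k)$ lies within distance $r$ of $Y_{\tau_k}+\Sigma_k$.

*Step 2: covering a block.* Let $N_k$ be the least number of closed $r$-balls that cover $\Sigma_k$. The successive times at which $X'$ moves by more than $r$ form a renewal sequence, independent of the exponential variable $\tau_1$. Call its first term $\sigma'$. Then $N_0$ is bounded by a geometric variable with success probability
$$\mathbb P(\tau_1\le\sigma')\ge\mathbb P(\tau_1\le r^\alpha)\,\mathbb P(\sigma'\ge r^\alpha)\ge c(r/R)^\alpha .$$
The last inequality uses $\sup_{u\le t}|X'_u|\le\sup_{a\le A_t}|B'_a|$ and scaling. Hence $\mathbb EN_k^2\le C(R/r)^{2\alpha}$.

*Step 3: long chains of blocks are unlikely.* Say that $j\ne k$ are *linked* if $\tau_j,\tau_k\le T$ and $Y_{\tau_k}-Y_{\tau_j}$ lies within distance $3r$ of $\Sigma_j-\Sigma_k$. This neighborhood has volume at most $CN_jN_kr^d$.

Fix distinct indices $k_0,\dots,k_l\le k_*$, with increasing rearrangement $j_0<\dots<j_l$. Condition on $X'$ and $A''$, and suppose that $\tau_{j_l}\le T$. By the Markov property and Lem. 2, the vector $(Y_{\tau_{j_i}}-Y_{\tau_{j_{i-1}}})_{1\le i\le l}$ has a density bounded by
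$$\prod_{i=1}^lCR^{-d}\big(\xi_{j_{i-1}+1}+\dots+\xi_{j_i}\big)^{-d/2}. \tag{12}$$
The vector $(Y_{\tau_{k_i}}-Y_{\tau_{k_{i-1}}})_{1\le i\le l}$ is its image under an integer matrix with an integer inverse. Its density thus obeys the same bound. So the conditional probability that every pair $k_{i-1},k_i$ is linked is at most (12) times $(Cr^d)^l\prod_{i=0}^lN_{k_i}^2$.

Next, $\mathbb E(\xi_1+\dots+\xi_g)^{-d/2}\le\mathbb E(\max_{i\le g}\xi_i)^{-d/2}\le Cg^{-d/\alpha}$, which is summable in $g$. Take expectations and sum over the indices. The expected number of self-avoiding paths with $l$ links, among the indices up to $k_*$, is at most
$$(l+1)!\,(k_*+1)\big(C(r/R)^{d-2\alpha}\big)^l=O\big(r^{\,l\eta(d-2\alpha)-\alpha}\big).$$
This is $O(r^p)$ for a large fixed $l$.

Suppose that (11) holds and that no such path exists. Two blocks containing points of $\mathcal Y$ at distance at most $r$ are linked. Linked blocks start within $5r^{1-2\eta}$ of each other, and each block stays within $2r^{1-2\eta}$ of its start. So every $r$-component has diameter at most $5l\,r^{1-2\eta}\le r^{1-\delta}$. ∎

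In dimension one, the following fact is classical (see [6]).

**Lemma 6 (Cheap partitions).** *Let $\alpha=2$. Almost surely, every interval $[s,t]$ has a sequence of partitions $(u_i)$ along which both the mesh and $\sum_i|Y_{u_{i+1}}-Y_{u_i}|^2$ tend to $0$.*

*Proof.* The Lipschitz drift contributes nothing as the mesh vanishes, so we may replace $Y$ by $B$. Let $Q[s,t]$ be the infimum of the sum over all finite partitions of $[s,t]$. Then $Q[0,1]\le|B_1|^2$, and
$$Q[0,1]\le\sum_{i=1}^kQ\big[\tfrac{i-1}k,\tfrac ik\big].$$
The right side is distributed as the average of $k$ independent copies of $Q[0,1]$. By the law of large numbers, $Q[0,1]\le\mathbb EQ[0,1]$ almost surely, so $Q[0,1]$ is constant. This constant is $0$, because $|B_1|$ can be arbitrarily small.

Hence $Q$ vanishes almost surely on all rational intervals. Given $[s,t]$, take a fine partition with rational interior points and refine each interior interval. The two end increments are small by continuity. ∎

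**Lemma 7 (Existence of loops).** *Let $\alpha\in[1,2]$, $m_0\ge0$ and $q:=\max(d-2\alpha,\frac12)$. There are $c,K>0$ such that, for all $|m|\le m_0$ and $r\in(0,1]$, the following event has probability at least $cr^q$: we have $\sup_{[0,3]}|X|\le K$, and there are $s\in[0,1]$ and $t\in[2,3]$ with*
$$|X_t-X_s+m(t-s)|\le r .$$
*If $\alpha=2$, $m=0$ and $e$ is a given unit vector, we may also require $\int_s^t\langle X_s-X_u,e\rangle du\ge1$.*

*Proof.* Let $E_{s,t}$ be the event that the pair $(s,t)$ meets all the requirements, including the bound on $\sup|X|$. Put $Z:=\int_0^1\int_2^3\mathbf 1_{E_{s,t}}\,dt\,ds$.

*First moment.* Fix $K_1$ such that $\{A_2-A_1\ge1,\ A_3\le K_1\}$ has positive probability, and condition on $A$ in this event. Apply (3) with $G=X_t-X_s$. The coordinates of $G$ have variance in $[1,K_1]$, so $\mathbb P(|G+m(t-s)|\le r)\ge cr^d$.

The independent process $\beta$ satisfies $\sup_{[0,3]}|\beta|\le3\sup_{[0,K_1]}|B|$. This is at most a constant $K_2$ with probability as close to $1$ as we wish. Taking $K:=K_2+3m_0+1$ gives $\mathbb P(E_{s,t})\ge cr^d$.

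For the additional requirement, the integral equals $\int_s^t\langle\beta_s-\beta_u,e\rangle du-\frac{t-s}2\langle G,e\rangle$. The first term is a centered Gaussian of variance $(t-s)^3/12\ge1/12$, so it exceeds $3$ with probability bounded below. The second has absolute value at most $3/2$ when $|G|\le r$. For $K_2$ large, we again get $\mathbb P(E_{s,t})\ge cr^d$. In all cases, $\mathbb EZ\ge cr^d$.

*Second moment.* Put $x:=|s-s'|+|t-t'|$. On $E_{s,t}\cap E_{s',t'}$, the variable $(X_t-X_{t'})-(X_s-X_{s'})$ lies in a fixed ball of radius $2r$. It has the law of $X_x$ and depends only on increments outside $[1,2]$. Given those increments, the constraint on $X_t-X_s$ holds with probability at most $Cr^d$. Therefore
$$\mathbb EZ^2\le Cr^d\int_0^2x\min\big(1,r^dx^{-d/\alpha}\big)\,dx\le Cr^{2d-q}.$$
Indeed, the integral is $O(r^{2\alpha})$ if $d>2\alpha$, and $O(r^d\log(2/r))$ otherwise. We conclude with $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

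### B.2 Proof of Th. 1 and Th. 3

We first show that improving cycles appear at a positive rate per unit of time.

**Lemma 8.** *Let $d\le d_c(\alpha)$ and $\eta\in(0,1)$. There are $c>0$ and numbers $\omega_h\to0$ such that the following holds for all small $h$. Start $(Y,W)$ from any $(y,w)$ with $|b_S(w)-b(y)|\ge\eta$. Then, with probability at least $ch$, we have $\sup_{[0,3h]}|X|\le\omega_h$ and $[0,3h]$ contains an improving cycle. In the cases of Th. 3(i), this cycle can be taken of length $2$.*

*Proof.* Put $v:=b_S(w)-b(y)$ and $m:=\frac12(b_S(w)+b(y))$, so that $|m|\le L$. When $\sup_{[0,3h]}|X|\le\omega_h$, both drifts stay within $M(\omega_h+3Lh)$ of their initial values. For small $h$, this is less than $\eta/8$.

Suppose that in addition, for some $s,t\in[0,3h]$,
$$t-s\ge h\qquad\text{and}\qquad|X_t-X_s+m(t-s)|\le\eta h/4. \tag{13}$$
Then the sum of $W_t-W_s$ and $Y_t-Y_s$ has norm less than $\frac34\eta(t-s)$, while their difference has norm greater than $\frac34\eta(t-s)$. Their inner product is negative, so $(s,t)$ is an improving cycle.

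*Case 1: $1\le\alpha<2$, or $\alpha=2$ and $d\le6$.* Apply Lem. 7 to $(h^{-1/\alpha}X_{hu})_u$, with drift $h^{1-1/\alpha}m$ and $r=\frac\eta4h^{1-1/\alpha}$. Take $\omega_h=Kh^{1/\alpha}$. We obtain (13) and the bound on $X$ with probability at least $ch^{q(1-1/\alpha)}$. The assumption on $d$ gives $q(1-1/\alpha)\le1$.

*Case 2: $\alpha<1$.* The number of jumps of norm greater than $\eta h/16$ during $[0,3h]$ is Poisson with mean $Ch^{1-\alpha}$. With probability at least $ch^{1-\alpha}\ge ch$, there is exactly one such jump, it occurs before time $h$, and it lies within $\eta h/8$ of $-mh$.

The sum of the norms of the smaller jumps is independent of this event and has mean $O(h^{2-\alpha})=o(h)$. It is thus at most $\eta h/8$ with probability at least $1/2$. Then (13) holds for $(s,t)=(0,h)$, and we can take $\omega_h=(L+1)h$.

*Case 3: $\alpha=2$ and $d\in\{7,8\}$.* Apply the last part of Lem. 7 to $(h^{-1/2}X_{hu})_u$, with $e=v/|v|$ and $r=\sqrt\eta\,h^{1/4}$. Here $q\le4$. So with probability at least $ch$, we have $\sup_{[0,3h]}|X|\le\omega_h:=K\sqrt h$, and there are $s<t\le3h$ with
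$$|X_t-X_s|^2\le\eta h^{3/2}\le\int_s^t\langle X_s-X_u,v\rangle\,du .$$
Replacing $X$ by $Y$ and $v$ by $\dot V_u$ changes the two outer terms by $O(h^{7/4})$. For small $h$, it follows that
$$\int_s^t\langle Y_s-Y_u,\dot V_u\rangle\,du>\frac12|Y_t-Y_s|^2. \tag{14}$$
Consider the cycle that runs through a partition $s=u_0<\dots<u_N=t$ and then returns to $s$. By summation by parts, the left side of (2) equals
$$\sum_{i<N}\langle Y_s-Y_{u_{i+1}},\,V_{u_{i+1}}-V_{u_i}\rangle .$$
Along the partitions of Lem. 6, the two sides of (2) therefore converge to the two sides of (14). One of these cycles is improving. ∎

At the critical dimension, this bound yields only a bounded expected number of successful intervals at each scale. A martingale argument turns it into an almost sure statement.

*Proof of Th. 1 and Th. 3(i).* Fix $S$. Let $F$ be the event that there is no improving cycle or, for Th. 3(i), none of length $2$. It is measurable, because by right-continuity it suffices to test rational times and $T$. Let $Z_t$ be the càdlàg martingale $\mathbb P(F\mid\mathcal F_t)$.

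We claim that, almost surely, $Z$ is continuous wherever $X$ is. For bounded continuous $\psi$, the martingale $\mathbb E[\psi(X_{s_1},\dots,X_{s_k})\mid\mathcal F_t]$ has this property, since it is a continuous function of $(t,X_{t\wedge s_1},\dots,X_{t\wedge s_k})$. Such variables approximate $\mathbf 1_F$ in $L^1$. By Doob's maximal inequality, a subsequence of the martingales converges to $Z$ uniformly, almost surely. This proves the claim.

Fix $\eta\in(0,1)$ and let $h\to0$ along a sequence. Put $t_k:=3kh$ and consider the intervals $[t_k,t_{k+1}]\subset[0,T]$. Define
$$G_k:=\{Z_{t_k}>\eta,\ |\dot V_{t_k}|>\eta\}.$$
Let $E_k$ be the intersection of $G_k$ with the event of Lem. 8 on $[t_k,t_{k+1}]$, and let $E^h:=\bigcup_kE_k$. On $E_k$, we have $Z_{t_{k+1}}=0$ almost surely. So $Z$ drops by more than $\eta$ on an interval where $X$ oscillates by at most $2\omega_h$.

Suppose that $E^h$ occurs for infinitely many $h$. A subsequence of the corresponding intervals shrinks to a time $t$. Since $Z$ is càdlàg, we eventually have $t_k<t\le t_{k+1}$, and $Z$ jumps at $t$. But $|X_t-X_{t-}|\le2\omega_h\to0$, which contradicts the claim. Hence $\mathbb P(E^h)\to0$.

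On the other hand, the Markov property and Lem. 8 give
$$\mathbb P(E^h)=\sum_k\mathbb P\Big(E_k\setminus\bigcup_{j<k}E_j\Big)\ge ch\sum_k\mathbb P\Big(G_k\setminus\bigcup_{j<k}E_j\Big)\ge ch\sum_k\mathbb P(G_k)-cT\,\mathbb P(E^h).$$
Thus $h\sum_k\mathbb P(G_k)\to0$. The paths of $Z$ and $\dot V$ are continuous at almost every time, so Fatou's lemma yields
$$\mathbb E\int_0^T\mathbf 1\{Z_t>\eta,\ |\dot V_t|>\eta\}\,dt=0 .$$
Let $\eta\to0$, and note that $\mathbb P(F\cap\{Z_t=0\})=0$ for each $t$. Almost surely on $F$, we get $\dot V_t=0$ for almost every $t$. This means that $W=Y$ on $[0,T]$. ∎

*Proof of Th. 3(ii).* By (9) and (10), we have $\Lambda_1>0$ almost surely, and $|V_t-V_s|\le\varepsilon\Lambda_1^{-1}|Y_t-Y_s|$. For a cycle of length $k$, the identity $\sum_i\Delta_i=0$ gives
$$\sum_i\langle V_{t_i},\Delta_i\rangle=\sum_i\langle V_{t_i}-V_{t_1},\Delta_i\rangle\le\frac{\varepsilon}{\Lambda_1}\Big(\sum_i|\Delta_i|\Big)^2\le\frac{k\varepsilon}{\Lambda_1}\sum_i|\Delta_i|^2 .$$
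So (2) forces $k>\Lambda_1/(2\varepsilon)$. We conclude with Lem. 4, applied with $\delta/2$. ∎

### B.3 Proof of Th. 2

**Part (i), $\alpha=2$.** By (10), we can choose $\theta\in(\theta_*,3/4)$. Then $0<2\theta-1<1/2$, so the $(2\theta-1)$-Hölder constant $H$ of $Y$ has all moments. The right side of (5) is at most
$$\varepsilon H|t-s|^{2\theta}\le\varepsilon H\Lambda_\theta^{-2}|Y_t-Y_s|^2 .$$
Lem. 1 therefore applies unless $\Lambda_\theta^2<4\varepsilon H$. By Lem. 4 and Markov's inequality, $\varepsilon H\le n^{-1/2+2\delta}$ outside an event of probability $O(n^{-p})$, for any $p$. By (9), the failure probability is $O(n^{-(1/4-\delta)(d-4)})$. Since $\delta>0$ is arbitrary, the claim follows.

**Part (i), $1<\alpha<2$.** We build the potential in space, one scale at a time. By (10), we can choose $\theta\in(\theta_*,1)$. Then choose $\delta\in(0,1/6)$ so small that
$$(1-\delta)(1+1/\theta)\ge2 .$$
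This also gives $(1-\delta)/\theta\ge1$. Put $r_k:=2^{-k}n^{-\delta}$ for $k\ge0$. By Lems. 4 and 5, for any $p$, the following hold outside an event of probability $O(n^{-p})$:

- $\varepsilon\le n^{-1/2+\delta}$;
- for every $k$, all $r_k$-components of $\mathcal Y$ have diameter at most $r_k^{1-\delta}$.

Since $\Lambda_\theta>0$, the path $Y$ is injective. We can thus write $V_t=v(Y_t)$, where $v:\mathcal Y\to\mathbb R^d$ satisfies
$$|v|\le\varepsilon T,\qquad|v(x)-v(y)|\le K|x-y|^{1/\theta},\qquad K:=\varepsilon\Lambda_\theta^{-1/\theta}.$$
Pick one point in each $r_k$-component, and write $x^k$ for the point picked in the component of $x$. Define
$$\phi(x):=\langle v(x^0),x-x^0\rangle+\sum_{k\ge0}\big\langle v(x^{k+1})-v(x^k),\,x-x^{k+1}\big\rangle .$$
The points $x,x^k,x^{k+1}$ lie in one $r_k$-component. So the $k$-th term has absolute value at most $Kr_k^{(1-\delta)(1+1/\theta)}\le Kr_k^2$.

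Suppose that $r_{j+1}<|x-y|\le r_j$. Then $x^k=y^k$ for all $k\le j$. In $\phi(y)-\phi(x)$, the initial term and the terms with $k<j$ telescope to $\langle v(x^j),y-x\rangle$. Hence
$$|\phi(y)-\phi(x)-\langle v(x),y-x\rangle|\le|v(x^j)-v(x)|\,r_j+2K\sum_{k\ge j}r_k^2\le\tfrac{11}3Kr_j^2\le15K|x-y|^2 .$$
If $|x-y|>r_0$, we use instead $|\phi|\le\varepsilon T+\frac43Kr_0^2$. The same quantity is then at most $(3K+3\varepsilon Tr_0^{-2})|x-y|^2$.

Now $\varepsilon r_0^{-2}\le n^{-1/2+3\delta}\to0$. So for large $n$, the function $f(t):=\phi(Y_t)$ satisfies (4) whenever $K\le1/60$. It is bounded, and it is measurable because $\phi$ is continuous on $\mathcal Y$.

By (9), the probability that $\varepsilon\le n^{-1/2+\delta}$ and $K>1/60$ is $O(n^{-(1/2-\delta)\theta(d-2\alpha)})$. Taking $\theta$ close to $1$ and then $\delta$ small proves the claim.

**Part (ii).** Here $b=0$, and $b_S$ is the constant vector $v=-(\frac1n\sum_iz_i)e_1$. We have $|v|\le1$. By the Paley–Zygmund inequality, $|v|\ge\frac12n^{-1/2}$ with probability bounded below. Condition on such a dataset and put $h:=T/3$. Since $d>d_c(\alpha)$, Lem. 7 holds with $q=d-2\alpha$.

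The drifts are constant, so the proof of Lem. 8 has no error terms and does not need $h$ to be small. If $\alpha<2$, Case 1 with $r=\min(1,\frac14|v|h^{1-1/\alpha})$ gives an improving cycle with probability at least $cr^{d-2\alpha}$. If $\alpha=2$, Case 3 with $r=\min(1,|v|^{1/2}h^{1/4})$ gives one with probability at least $cr^{d-4}$. Both bounds are at least $cn^{-\kappa}$. ∎

### B.4 Proof of Th. 4

Let $\mathcal H:=L^2([0,T],dt/T;\mathbb R^d)$, so that $D=\|V\|_{\mathcal H}$.

*Step 1: almost surely, the functions $u\mapsto\nabla\psi(Y_u)$, with $\psi\in C_c^\infty(\mathbb R^d)$, are dense in $\mathcal H$.*

By (8), almost surely $\inf_{|t-s|\ge h}|Y_t-Y_s|>0$ for every $h>0$. Fix a rational $t\in(0,T)$, at which $Y$ is almost surely continuous. The closures $\mathcal Y_-$ and $\mathcal Y_+$ of $Y([0,t])$ and $Y([t,T])$ then meet only at $Y_t$.

Let $\vartheta$ be smooth, with $\vartheta(x)=0$ for $|x|\le1$ and $\vartheta(x)=1$ for $|x|\ge2$. For $e\in\mathbb R^d$, put
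$$\psi_r(x):=\langle e,x-Y_t\rangle\,\vartheta\big((x-Y_t)/r\big).$$
Its gradient is bounded uniformly in $r$. The parts of $\mathcal Y_+$ and $\mathcal Y_-$ at distance at least $r/2$ from $Y_t$ are disjoint compact sets. Choose $\chi_r\in C_c^\infty$ equal to $1$ near the first and to $0$ near the second. Then
$$\nabla(\chi_r\psi_r)(Y_u)=\nabla\psi_r(Y_u)\,\mathbf 1_{u>t}\ \longrightarrow\ e\,\mathbf 1_{u>t}$$
boundedly as $r\to0$. These step functions span a dense subspace of $\mathcal H$.

*Step 2: duality.* Let $\psi\in C_c^\infty$ satisfy $\|\nabla\psi(Y)\|_{\mathcal H}\le1$, and let $C_\psi$ bound its Hessian. Expand $\int\psi\,d(\tilde\rho-\tilde\pi)$ to first order, once along $\Gamma$ and once along an optimal coupling. This gives
$$\mathsf W_2\ge\langle\nabla\psi(Y),V\rangle_{\mathcal H}-C_\psi D^2. \tag{15}$$

*Step 3: compactness.* We have $|\dot V_t|\le M|V_t|+|b_S-b|(Y_t)$ and $\mathbb E|b_S-b|^2(Y_t)\le L^2/n$. Grönwall's lemma gives $\mathbb E\|\dot V\|^2_{\mathcal H}\le C/n$. So with probability at least $1-C/K^2$, the function $\sqrt nV$ belongs to
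$$\mathcal K:=\{U:\ U_0=0,\ \|\dot U\|_{\mathcal H}\le K\},$$
which is compact in $\mathcal H$.

Fix $\eta>0$ and condition on $Y$. By Step 1, there are finitely many $\psi$ as in Step 2 such that $\max_\psi\langle\nabla\psi(Y),U\rangle_{\mathcal H}\ge\|U\|_{\mathcal H}-\eta$ for all $U\in\mathcal K$. They do not depend on $n$ or $S$. On the event $\{\sqrt nV\in\mathcal K\}$, inequality (15) yields
$$0\le\sqrt n\,(D-\mathsf W_2)\le\eta+C(Y,\eta,K)/\sqrt n .$$
Let $n\to\infty$, and then $\eta\to0$ and $K\to\infty$. ∎

### B.5 Proof of Th. 5

In this proof, constants depend only on $(\alpha,\zeta)$.

**Part (i).** Rescale time by $T$ and space by $T^{1/\alpha}$. We may then assume that $T=1$, that $Y-X$ is $L'$-Lipschitz and that $\varepsilon\le2L'$, where $L':=LT^{1-1/\alpha}$. We use nothing else about the loss or the data. Put $\delta:=(\alpha-1)/8$, so that $\frac12+3\delta<\frac\alpha2$.

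For $K$ large, with probability at least $1-\zeta/2$,
$$A_1\le K,\qquad t-s\le K(A_t-A_s)^{1/2+3\delta}\quad\text{for all }0\le s<t\le1. \tag{16}$$
Indeed, for $\gamma>2/\alpha$, the probability $\mathbb P(A_h\le h^\gamma)=\mathbb P(A_1\le h^{\gamma-2/\alpha})$ decays faster than any power of $h$. Take $\gamma=1/(\frac12+3\delta)$. The Borel–Cantelli lemma over dyadic intervals handles small values of $t-s$, and the strict monotonicity of $A$ handles the others.

Next, for $d\ge d_0$, with probability at least $1-\zeta/2$,
$$c_1\sqrt d\,|a-a'|^{1/2+\delta}\le|B_a-B_{a'}|\le C_1\sqrt d\,|a-a'|^{1/2-\delta}\quad\text{for all }a,a'\in[0,K]. \tag{17}$$
For the upper bound, apply the law of large numbers to the squared Hölder constants of the coordinates.

For the lower bound, fix $d_1>4$ with $\frac{d_1-2}{2(d_1-4)}<\frac12+\delta$, and form $\lfloor d/d_1\rfloor$ disjoint groups of $d_1$ coordinates. Apply (9) to each group, with $\alpha=2$, $b=0$ and horizon $K$. The resulting constants $\Lambda_{1/2+\delta}$ are i.i.d. and positive. The law of large numbers bounds the sum of their squares below by $c_1^2d$.

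Assume (16), (17) and $L'\le c\sqrt d$, with $c$ small. Write $a:=|A_t-A_s|\le K$. Between $s$ and $t$, the drift moves $Y$ by at most $L'Ka^{1/2+3\delta}$. Hence
$$|Y_t-Y_s|\ge\tfrac12c_1\sqrt d\,a^{1/2+\delta},\qquad\operatorname{osc}_{s,t}Y\le2C_1\sqrt d\,a^{1/2-\delta}.$$
The right side of (5) is thus at most $4KC_1L'\sqrt d\,a^{1+2\delta}$. For $c$ small, this is at most $\frac14|Y_t-Y_s|^2$, and Lem. 1 applies.

**Part (ii).** Take $\ell(w,z)=Lzw_1$, with $z\in\{-1,1\}$ of mean $1/2$, and the dataset $S=(-1)$. Then $b=-\frac L2e_1$ and $b_S=Le_1$, so
$$\langle W_T-W_0,Y_T-Y_0\rangle\le|X_T|^2+\tfrac12LT|X_T|-\tfrac12L^2T^2 .$$
This is negative when $|X_T|<LT/2$, and then $(0,T)$ is an improving cycle. The variable $|X_T|/(T^{1/\alpha}\sqrt d)$ has the law of $\sqrt{A_1}\,|B_1|/\sqrt d$, which is tight uniformly in $d$. So the cycle exists with probability at least $1-\zeta$ once $LT^{1-1/\alpha}\ge C\sqrt d$. ∎
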